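# Separating Many Latent Factors from a Sparse Residual Covariance Matrix with High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an approximate factor model for $d$ assets with $r$ latent factors. The residual covariance matrix has at most $m$ non-zero entries per row, in unknown positions, with $2\le m\le d^{1-\varepsilon}$. We determine, up to a constant, how large $r$ and $m$ can be before the two components cease to be stably separable. Suppose that $(d-r)^2\ge C_\varepsilon dm\log d$ and that the factors dominate the residuals. Then, for all loading spaces outside a set of vanishing uniform measure, the decomposition has condition number $O(d/(d-r))$, simultaneously over all sparse residual matrices. If $(d-r)^2=o(dm\log d)$, no loading space has this property. In the first case we estimate the residual covariance and the precision matrix in polynomial time, allowing bounded stochastic volatility with leverage. When the factor strength and the number $n$ of returns exceed explicit polynomial bounds, the residual covariance estimator attains the minimax rate $\frac{d}{d-r}\sqrt{m\log d/n}$ in normalized Frobenius norm.

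**Keywords:** approximate factor model, Ledermann bound, low rank plus sparse, restricted isometry, high-frequency data, minimax rate

## 1 Introduction

In the arbitrage pricing theory of Ross (1976) and Chamberlain and Rothschild (1983), the covariance matrix of returns is the sum of a low-rank systematic part and a residual part. Only the sum can be measured. Any statement about residual risk therefore depends on whether the two parts can be told apart, and on how much sampling error is amplified in doing so.

Aït-Sahalia and Xiu (2015) address this question for high-frequency data by letting the number of assets $d$ diverge. They take a fixed number $r$ of pervasive factors and a block-diagonal residual matrix with blocks of size at most $m=o(\sqrt d)$. Principal component analysis (PCA) then recovers both parts up to an entrywise error of order $m/\sqrt d$. They contrast this argument with the classical one for strict factor models, which compares the numbers of equations and unknowns.

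The two arguments point to very different limits. Removing $r$ factors leaves $(d-r)(d-r+1)/2$ equations, while the residual matrix has at most $d(m+1)/2$ free entries. The count is therefore met as soon as $(d-r)^2$ exceeds about $dm$, which leaves room for almost as many factors as assets. But a count says nothing about sensitivity to noise or about computation. We ask how much of this range can be used for estimation when the positions of the non-zero residual covariances are unknown.

For typical loadings, almost all of it can. Let $2\le m\le d^{1-\varepsilon}$. We show that the boundary of stable identification is

$$(d-r)^2\asymp dm\log d .$$

Our results are as follows.

1. Above the boundary, projecting out a uniformly distributed loading space acts as a near-isometry on all sparse matrices at once, after an explicit rescaling (Theorem 1). If the factors dominate the residuals, an error in the covariance matrix is then amplified by at most $2d/(d-r)$ (Theorem 2).
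2. Below the boundary, for every loading space, the amplification is larger by a factor exponential in $dm\log d/(d-r)^2$ (Theorem 3).
3. Under the near-isometry, with sufficiently strong factors and at least a multiple of $d$ returns, a rescaled iteration of PCA and thresholding estimates the residual covariance and the precision matrix. Its error vanishes as the sampling frequency grows with $d$ held fixed (Theorem 4).
4. With sufficiently many returns, the rate for the residual covariance is minimax. Latent factors multiply the usual sparse covariance rate by $d/(d-r)$, up to constants (Theorem 5 and Corollary 1).

For example, one may take $r=0.99d$ together with $m=d^{0.99}$, and the factors then cost only a constant. One may also take $m=\sqrt d$ and $d-r$ of order $d^{3/4}\sqrt{\log d}$.

The counting argument is due to Ledermann (1937). For diagonal residual matrices, Shapiro (1985) and Bekker and ten Berge (1997) show that it governs generic local and global identification. Stanton et al. (2024) study generic identification in a multi-channel model. Such results give uniqueness without a dimension-free bound on the conditioning. Farnè (2026) measures the distance from a covariance matrix to models with fewer factors and sparse residual links. In the large-dimensional literature, Fan, Liao, and Mincheva (2013) allow an unknown sparsity pattern with fixed $r$. Their error bound, like that of Aït-Sahalia and Xiu, contains a term that more observations cannot reduce.

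Our paper is also related to robust PCA. For arbitrary sparsity patterns, the guarantees of Chandrasekaran et al. (2011), Hsu, Kakade, and Zhang (2011), and Netrapalli et al. (2014) rest on incoherence and require at least $rm\lesssim d$. Candès et al. (2011) allow $r$ of order $d/\log^2d$, but for a randomly drawn pattern. We allow every pattern, even one that depends on the loadings, and $rm$ may be as large as $d^{2-\varepsilon}$. In exchange we use typical loadings and dominant factors. Those papers need neither.

The closest precedent for Theorem 1 is Dasarathy et al. (2015). They recover a fixed row-sparse matrix from a two-sided sketch by sparse binary matrices with about $\sqrt{dm}\log d$ rows. Theorem 1 is a restricted isometry property in the sense of Candès and Tao (2005). It is uniform over all row-sparse matrices and has the optimal number of rows. The difficulty is that a union bound fails for sparse matrices of low rank. Decoupling and operator-norm chaining, as in Krahmer, Mendelson, and Rauhut (2014), handle such matrices, but the entropy integral loses logarithms. Lemma 3 avoids the loss by using boundedly many scales and three different bounds, chosen according to the ratio of two scales.

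Section 2 describes the model. Section 3 presents the identification results, the estimator and its properties. Section 4 concludes. Proofs are in the appendix.

## 2 Model Setup and Assumptions

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm MAX}$ for the operator, Frobenius and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^\intercal B)$. The $j$th largest eigenvalue of $A$ is $\lambda_j(A)$. Constants $c,C>0$ may change from line to line. A symmetric matrix is *$s$-sparse* if each row has at most $s$ non-zero entries. Let $\mathcal D_s$ be the set of $s$-sparse $d\times d$ matrices with $\|D\|_{\rm F}\le1$, and put

$$\|M\|_{(s)}=\sup_{D\in\mathcal D_s}|\langle M,D\rangle| .$$

The log prices of $d\ge8$ assets are observed at times $0,1/n,\dots,1$ and follow

$$Y_t=\beta X_t+Z_t .$$

Here $\beta$ is a constant $d\times r$ matrix of rank $r$, with $1\le r<d$. Neither $X$ nor $Z$ is observed.

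**Assumption 1.** *$X$ and $Z$ are continuous Itô semimartingales with drifts $h_t,f_t$ and spot covariance matrices $e_t,g_t$, and $[X,Z]=0$. Put $\mathrm E=\int_0^1e_t\,dt$ and $\Gamma=\int_0^1g_t\,dt$. For some $\kappa\in(0,1]$ and $K>0$, almost surely,*

$$e_t\preceq I,\qquad \mathrm E\succeq\kappa I,\qquad g_t\preceq KI,\qquad \|h_t\|_{\rm MAX}\le1,\qquad \|f_t\|_{\rm MAX}\le\sqrt K .$$

The volatilities may depend on past prices in any way, and $K$ may depend on $d$. The integrated covariance matrix is

$$\Sigma=L+\Gamma,\qquad L=\beta\mathrm E\beta^\intercal .$$

**Assumption 2.** *$\Gamma$ is almost surely $m$-sparse.*

The pattern of $\Gamma$ is unknown and may be random. It need not consist of blocks.

Let $p=d-r$ and $\alpha=p/d$. Let $P$ be the orthogonal projector onto the $p$-dimensional space of portfolios with no factor exposure, so that $P\Sigma P=P\Gamma P$. We will show that $D\mapsto PDP$ typically shrinks sparse matrices of trace zero by the factor $\alpha$. It shrinks the identity only by $\sqrt\alpha$. The following operator undoes both effects:

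$$\mathcal A_P(M)=\frac1\alpha\Big(PMP-(1-\sqrt\alpha)\frac{\operatorname{tr}(PM)}pP\Big).$$

It is self-adjoint on symmetric matrices, it satisfies $\|\mathcal A_PM\|_{\rm F}\le\alpha^{-1}\|PMP\|_{\rm F}$, and

$$\mathcal A_P^2(M)=\frac1{\alpha^2}\Big(PMP-(1-\alpha)\frac{\operatorname{tr}(PM)}pP\Big).\tag{1}$$

Define

$$\delta_s(P)=\sup_{D\in\mathcal D_s}\big|\,\|\mathcal A_PD\|_{\rm F}-\|D\|_{\rm F}\,\big| .$$

**Assumption 3.** $\delta_{8m}(P)\le1/50$.

Assumption 3 concerns only the column space of $\beta$. Our first task is to find when it holds.

## 3 Econometric Analysis

### 3.1 Identification

We call $P$ *uniform* if its law is the rotation-invariant law on projectors of rank $p$. This is the case when the rows of $\beta$ are independent draws from a centered Gaussian law with non-singular covariance matrix.

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$ there are $C,c>0$ with the following property. Suppose that $d\ge C$, $1\le s\le d^{1-\varepsilon}$ and*

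$$p^2\ge C\,ds\log d .$$

*Then a uniform $P$ satisfies $\delta_s(P)\le\delta$ with probability at least $1-2e^{-cp^2/d}$.*

When $r$ is a small fraction of $d$, there is also an elementary deterministic criterion.

**Proposition 1.** *Suppose that $x^\intercal(I-P)x\le\mu\le1/2$ for every unit vector $x$ with at most $s$ non-zero entries. Then $\delta_s(P)\le2\mu$.*

With bounded loadings, pervasive factors and fixed $r$, one can take $\mu=O(s/d)$. Assumption 3 then holds whenever $m=o(d)$ and $d$ is large. Averaging over coordinate vectors shows that $\mu\ge r/d$, so this criterion cannot reach the large values of $r$ in Theorem 1.

The next result turns the near-isometry into identification. The competing loadings are unrestricted.

**Theorem 2.** *Let $L\succeq0$ have rank $r$, and let $P$ project onto its kernel. Suppose that $\delta_{2m}(P)\le1/10$ and $\lambda_r(L)\ge30Kd/p$. Let $L'$ be any symmetric matrix of rank at most $r$, and let $\Gamma,\Gamma'$ be $m$-sparse with eigenvalues in $[0,K]$. Then $\Sigma=L+\Gamma$ and $\Sigma'=L'+\Gamma'$ satisfy*

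$$\|\Gamma-\Gamma'\|_{\rm F}\le\frac{2d}{d-r}\,\|\Sigma-\Sigma'\|_{\rm F}.\tag{2}$$

*In particular, the decomposition of $\Sigma$ is unique in this class.*

The factors need not be pervasive. If $r\le0.99d$, their strength need only be a constant multiple of $K$. If they are pervasive and the residual entries are bounded, then $K=O(m)$, and for large $d$ the strength condition follows from $p^2\ge dm\log d$.

The condition of Theorem 1 cannot be improved by more than a constant, whatever the loadings.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $d\ge C$, $2\le m\le d^{1-\varepsilon}$ and $K>0$. For every $L\succeq0$ of rank $r$, there are $L'\succeq0$ of rank $r$ and distinct $m$-sparse $\Gamma,\Gamma'$ with eigenvalues in $[0,K]$ such that*

$$\|\Gamma-\Gamma'\|_{\rm F}\ge\frac{d}{40(d-r)}\exp\Big(\frac{c\,dm\log d}{(d-r)^2}\Big)\,\|\Sigma-\Sigma'\|_{\rm F}.$$

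Thus the factor $d/(d-r)$ in (2) has the best possible order. Moreover, (2) fails with any fixed constant in place of 2 once $(d-r)^2=o(dm\log d)$.

### 3.2 Estimation Procedure

Let $\mathcal Y$ be the $d\times n$ matrix of returns and $\widehat\Sigma=\mathcal Y\mathcal Y^\intercal$. Let $\widehat r$ be the number of eigenvalues of $\widehat\Sigma$ above a threshold, which may be any number in $[2K,K\sqrt d]$. The procedure uses $\widehat r$ in place of $r$.

We use the following thresholding rule $\mathcal T$ for a symmetric matrix $M$. Visit the positions $(a,b)$ with $a\le b$ in decreasing order of $|M_{ab}|$. Keep the entry and its mirror image if rows $a$ and $b$ each contain fewer than $3m$ kept entries. Set all other entries to zero.

Start from $\Gamma_0=0$. Given $\Gamma_j$, let $P_j$ be the spectral projector of $\widehat\Sigma-\Gamma_j$ for its $p$ smallest eigenvalues, and set

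$$\Gamma_{j+1}=\mathcal T\Big(\Gamma_j+\mathcal A_{P_j}^2(\widehat\Sigma-\Gamma_j)\Big).\tag{3}$$

Stop at $j=\lceil\log_2n\rceil$ and put

$$\widehat\Gamma=\Gamma_j,\qquad \widehat L=(I-P_j)(\widehat\Sigma-\Gamma_j),\qquad \widetilde\Sigma=\widehat L+\widehat\Gamma^{\,c}.$$

Here $\widehat\Gamma^{\,c}$ is $\widehat\Gamma$ with its eigenvalues clipped to $[\kappa K,K]$.

Each step requires one eigendecomposition and one sort. When $r/d$ is small, the first step is close to the estimator of Fan, Liao, and Mincheva (2013). Alternating PCA with thresholding is the idea of Netrapalli et al. (2014), and our contraction argument follows the analysis of iterative hard thresholding by Blumensath and Davies (2009). The rescaling and the trace correction in (1) are what make the iteration work when $r$ is close to $d$.

### 3.3 Asymptotic Theory

The bounds below hold in finite samples, so they apply to any joint limit in $(n,d,r,m)$ that meets their conditions. Put

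$$\rho_n=\frac dp\left(\sqrt{\frac{m\log d}n}+\frac{\sqrt{d\,(r\wedge p)}}n\right).$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, and let $\lambda=\lambda_r(\beta\beta^\intercal)$. There are constants $C_0,C$, depending only on $\kappa$, with the following property. If*

$$\lambda\ge C_0Kd^{3/2}/p,\qquad n\ge C_0d,\qquad \rho_n\le1/C_0,$$

*then, with probability at least $1-C/d$, we have $\widehat r=r$ and*

$$d^{-1/2}\|\widehat\Gamma-\Gamma\|_{\rm F}\le CK\rho_n .$$

*If also $\Gamma\succeq\kappa KI$, then on the same event*

$$d^{-1/2}\|\widetilde\Sigma^{-1}-\Sigma^{-1}\|_{\rm F}\le\frac CK\Big(\rho_n+\sqrt{\frac{Kr}{n\lambda}}\Big).$$

Suppose that the factors are pervasive, so $\lambda\asymp d$, and that $K$ is bounded. For large $d$, the strength condition then holds throughout the range of Theorem 1, and the last term is $O(\rho_n)$. The second term of $\rho_n$ comes from the sample correlation between factor and residual returns. It is dominated by the first when $n\ge d(r\wedge p)/(m\log d)$.

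The first term cannot be improved, even locally. Fix a projector $P_0$ of rank $p$. Let $\Theta(P_0,\lambda)$ consist of the models with zero drifts, $e_t=I$, and a non-random, constant, $m$-sparse $g_t=\Gamma$, such that

$$I/4\preceq\Gamma\preceq I,\qquad \lambda_r(\beta\beta^\intercal)\ge\lambda,\qquad \|P-P_0\|\le1/\lambda .$$

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $d\ge C$, $2\le m\le d^{1-\varepsilon}$, $\lambda\ge d/p$ and $n\ge(d/p)^2m\log^2d$. Then, for every $P_0$ and every estimator $\check\Gamma$,*

$$\sup_{\Theta(P_0,\lambda)}\mathbb P\Big(d^{-1/2}\|\check\Gamma-\Gamma\|_{\rm F}\ge c\,\frac dp\sqrt{\frac{m\log d}n}\Big)\ge\frac12 .$$

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $d\ge C$, $2\le m\le d^{1-\varepsilon}$, $p^2\ge Cdm\log d$, $\lambda\ge Cd^{3/2}/p$, and*

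$$n\ge C\max\Big\{d,\ \frac{d(r\wedge p)}{m\log d},\ \frac{d^2}{p^2}m\log^2d\Big\}.$$

*For all $P_0$ outside a set of uniform measure at most $2e^{-cp^2/d}$, the minimax rate in probability for $d^{-1/2}\|\cdot-\Gamma\|_{\rm F}$ over $\Theta(P_0,\lambda)$ is*

$$\frac d{d-r}\sqrt{\frac{m\log d}n}.$$

*It is attained by $\widehat\Gamma$, which does not use $P_0$.*

Without the factor $d/(d-r)$, this is the familiar rate for a sparse covariance matrix in a model with no factors; see Cai and Zhou (2012).

## 4 Conclusion

For typical loadings, dominant factors and $2\le m\le d^{1-\varepsilon}$, stable identification of an approximate factor model requires the classical count of equations, enlarged by one logarithm. Above that boundary, with strong enough factors and enough returns, the residual covariance can be estimated optimally in polynomial time. The statistical cost of the latent factors is $d/(d-r)$.

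The results have limits. The constants are not sharp, and errors are measured in Frobenius norm. Theorem 4 requires $n\gtrsim d$, whereas Aït-Sahalia and Xiu (2015) allow much larger $d$ when $r$ is fixed. We have not shown that the second term of $\rho_n$ is necessary. Jumps and microstructure noise are not treated.

## Appendix A Mathematical Proofs

We use the following standard facts; see Ledoux and Talagrand (1991), Tropp (2015), and Vershynin (2018).

- **(F1)** If $\phi_1,\dots,\phi_N$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i\phi_i\le\max_i\mathbb E\phi_i+\ell\sqrt{2\log N}$. For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$.
- **(F2)** Let $g,h$ be independent standard Gaussian vectors. If $\|M_i\|_{\rm F}\le a$ and $\|M_i\|\le b$ for $i\le N$, then $\mathbb E\max_i|g^\intercal M_ih|\le C(a\sqrt{\log2N}+b\log2N)$.
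- **(F3)** A seminorm $T$ of a vector-valued Gaussian chaos of order two satisfies $\mathbb ET^2\le C(\mathbb ET)^2$.
- **(F4)** A function on $SO(d)$ that is $\ell$-Lipschitz in Frobenius norm deviates from its median by more than $u$ with Haar probability at most $2e^{-cdu^2/\ell^2}$. For a uniform $P$, a fixed unit vector $x$ and $u\le p$, we have $|x^\intercal Px-\alpha|\le C\alpha\sqrt{u/p}$ with probability at least $1-2e^{-u}$.
- **(F5)** Let $M_i$ be independent centered $d\times d$ matrices with $\|M_i\|\le b$, and suppose that $\sum\mathbb EM_iM_i^\intercal$ and $\sum\mathbb EM_i^\intercal M_i$ have norm at most $v$. Then $\mathbb E\|\sum M_i\|\le C(\sqrt{v\log d}+b\log d)$. If the $M_i$ are fixed symmetric matrices multiplied by independent random signs, then $\mathbb E\|\sum M_i\|\le\sqrt{2v\log2d}$.

### Appendix A.1 Proof of Theorem 1

**Lemma 1.** *For projectors $P,P'$ of rank $p$ and symmetric $M$,*

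$$\|(\mathcal A_{P'}-\mathcal A_P)M\|_{\rm F}\le5\alpha^{-1}\|P'-P\|\,\|M\|_{\rm F},$$

$$\|(\mathcal A^2_{P'}-\mathcal A^2_P)M\|_{\rm F}\le5\alpha^{-2}\|P'-P\|_{\rm F}\,\|M\| .$$

*In particular, $|\delta_s(P')-\delta_s(P)|\le5\alpha^{-1}\|P'-P\|$.*

*Proof.* Let $Q=P'-P$, which has rank at most $2p$. We have

$$P'MP'-PMP=QMP'+PMQ,$$

$$\operatorname{tr}(P'M)P'-\operatorname{tr}(PM)P=\operatorname{tr}(QM)P'+\operatorname{tr}(PM)Q .$$

The first difference has Frobenius norm at most $2\|Q\|\|M\|_{\rm F}$, and also at most $2\|Q\|_{\rm F}\|M\|$. The second has Frobenius norm at most $2\sqrt2\,p\|Q\|\|M\|_{\rm F}$, and also at most $(1+\sqrt2)p\|Q\|_{\rm F}\|M\|$. □

Until the end of the proof of Theorem 1, we assume that $s\le d^{1-\varepsilon}$ and that $d$ is large in terms of $\varepsilon$. We put $k=s\log d$. The constants $C_\varepsilon$ depend only on $\varepsilon$.

There are at most $(d+1)^{ds}$ sparsity patterns, each of dimension at most $ds$. Hence $\mathcal D_s$ has a $d^{-2}$-net $\mathcal N\subset\mathcal D_s$ in Frobenius norm with $\log|\mathcal N|\le Cdk$. Nets in operator norm can be much smaller.

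**Lemma 2.** *Let $d^{-2}\le\tau\le1$ and $q\le d$. Then $\mathcal D_s$ can be covered by $\exp(Ck\tau^{-2}\log^2d)$ operator-norm balls of radius $\tau$. The Frobenius unit ball of $q\times q$ matrices can be covered by $\exp(Cq\tau^{-2}\log d)$ such balls.*

*Proof.* For the first claim we use entry sampling, as in Achlioptas and McSherry (2007) and Drineas and Zouzias (2011). Take $D\in\mathcal D_s$ and $\eta\le1$. Delete the entries of modulus less than $\eta/s$. This changes $D$ by at most $\eta$ in operator norm.

Retain each remaining entry independently with probability $\pi_{ab}=1\wedge(sD_{ab}^2/\eta^2)$, and divide it by $\pi_{ab}$ if it is retained. Each entry's error is centered, is at most $\eta$ in modulus, and has variance at most $\eta^2/s$. By (F5), the expected error in operator norm is at most $C\eta\log d$. The expected number of retained entries is at most $s/\eta^2$.

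By Markov's inequality, some outcome has error at most $C\eta\log d$ and at most $4s/\eta^2$ non-zero entries, all in $[-1,1]$. Round them to multiples of $\eta/s$, at a further cost of $\eta$. There are at most $(Cd^2s/\eta)^{4s/\eta^2}$ possible results. Take $\eta=\tau/(C\log d)$.

For the second claim, discard the singular values below $\tau/2$. What remains is a product $AB^\intercal$, where $A$ and $B$ have norm at most one and at most $q\wedge4\tau^{-2}$ columns. Round their entries to multiples of $d^{-5}$. □

Let $G,H$ be independent standard Gaussian $q\times d$ matrices, where

$$dk\le q^2\le d^2 .$$

In particular $k\le q$ and $q\ge\sqrt d$.

We will use the following observation twice. Suppose that, given $H$, the entries $U_{ab}$ of a $d\times d$ matrix are centered Gaussian with variances at most $v_b$, where $\mathbb Ev_b\le\sigma^2$. Then

$$\mathbb E\|U\|_{(2s)}\le\mathbb E\Big(2s\sum_b\max_aU_{ab}^2\Big)^{1/2}\le C\sigma\sqrt{dk}.\tag{A.1}$$

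**Lemma 3.** *Let $\mathcal F$ be a finite set of $q\times q$ matrices of Frobenius norm at most one, with $\log|\mathcal F|\le qd^2$. Put*

$$\omega(\mathcal F)=\sup_{\|B\|_{\rm F}\le1}\mathbb E\max_{F\in\mathcal F}|\langle F,GBH^\intercal\rangle| .$$

*Then*

$$\mathbb E\max_{F\in\mathcal F}\sup_{D\in\mathcal D_s}|\langle F,GDH^\intercal\rangle|\le C_\varepsilon\Big(\sqrt{dk}+\sqrt{\log|\mathcal F|}+\omega(\mathcal F)+qd^{-\varepsilon/20}\Big).$$

*Proof.* Replacing $\mathcal D_s$ by $\mathcal N$ costs at most $d^{-2}\mathbb E\|G\|\|H\|\le C$. Put

$$\gamma=q/k,\qquad \theta=d^{-\varepsilon/100},\qquad \tau_i=\theta^i,\qquad \Lambda=C\log^2d .$$

Since $q^2\ge dk$, we have $\gamma\ge d/q$ and $\gamma\ge\sqrt{d/k}\ge d^{\varepsilon/3}$. Let $J=\lceil100/\varepsilon\rceil$, the first index with $\tau_J\le1/d$.

*Step 1: decomposition.* For $D\in\mathcal N$, put $D^{(0)}=0$ and $D^{(J)}=D$. For $0<i<J$, choose $D^{(i)}$ within operator distance $\tau_i$ of $D$ from a fixed subset of $\mathcal N$ of log-cardinality at most $\Lambda k/\tau_i^2$. Such a subset exists by Lemma 2 with radius $\tau_i/2$. Let $\mathcal B_i$ be the set of increments $D^{(i)}-D^{(i-1)}$. Construct sets $\mathcal F_j$ from $\mathcal F$ in the same way.

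All increments have Frobenius norm at most 2, and those in $\mathcal B_i$ are $2s$-sparse. For $1\le i,j\le J$, $B\in\mathcal B_i$ and $F\in\mathcal F_j$,

$$\|B\|\le2\tau_i/\theta,\qquad \log|\mathcal B_i|\le C\min\{\Lambda k/\tau_i^2,\ dk\},$$

$$\|F\|\le2\tau_j/\theta,\qquad \log|\mathcal F_j|\le C\min\{\Lambda q/\tau_j^2,\ \log|\mathcal F|\}.$$

There are only $J^2$ pairs $(i,j)$. It therefore suffices to prove the stated bound for each

$$M_{ij}=\mathbb E\max_{B\in\mathcal B_i,\,F\in\mathcal F_j}|\langle F,GBH^\intercal\rangle| .$$

*Step 2: two Lipschitz bounds.* Let $\mathcal K$ be the set of $q\times d$ matrices $A$ such that $\|A\|\le3\sqrt d$ and $\|Ax\|\le6\sqrt q\|x\|$ for all $x$ with at most $2s$ non-zero entries. It is closed and convex, and it contains 0. By (F1) and a union bound over supports, $\mathbb P(G\notin\mathcal K)\le4e^{-q/2}$. Since $q\ge\sqrt d$, replacing $G,H$ by their Euclidean projections onto $\mathcal K$ changes each expectation below by at most $C$.

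The gradients of $\langle F,GBH^\intercal\rangle$ in $G$ and $H$ are $FHB$ and $F^\intercal GB$. On $\mathcal K\times\mathcal K$, their Frobenius norms are at most

$$C\min\{\sqrt q\,\|F\|,\ \sqrt d\,\|B\|\}\le C\theta^{-1}\min\{\sqrt q\,\tau_j,\ \sqrt d\,\tau_i\}.\tag{A.2}$$

The first bound uses the sparsity of the columns of $B$. Projection onto a convex set is a contraction. So, after the replacement, (A.2) is a global Lipschitz bound, and it passes to maxima over $B$ or $F$.

*Step 3: three cases.* Put $R=\tau_j/\tau_i$.

Suppose $R\le\gamma^{1/4}$. For fixed $B$, the maximum over $F\in\mathcal F_j$ has mean at most $4\omega(\mathcal F)$. Apply (F1) over $B\in\mathcal B_i$, with the first bound in (A.2):

$$M_{ij}\le4\omega(\mathcal F)+C+C\theta^{-1}\sqrt{\Lambda qk}\,R\le4\omega(\mathcal F)+C+C\theta^{-1}\sqrt\Lambda\,q\gamma^{-1/4}.$$

Suppose $R\ge\gamma^{3/4}$. For fixed $F$, the maximum over $B\in\mathcal B_i$ has mean at most $C\sqrt{dk}$, by (A.1) with $U=G^\intercal FH$. Apply (F1) over $F\in\mathcal F_j$, with the second bound in (A.2). Since $d/q\le\gamma$,

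$$M_{ij}\le C\sqrt{dk}+C\theta^{-1}\sqrt{\Lambda dq}/R\le C\sqrt{dk}+C\theta^{-1}\sqrt\Lambda\,q\gamma^{-1/4}.$$

Suppose $\gamma^{1/4}<R<\gamma^{3/4}$. The bilinear form in $(G,H)$ has matrix $B\otimes F$, with Frobenius norm at most 4 and operator norm at most $4\tau_i\tau_j/\theta^2$. Apply (F2). In its first term use the bounds $dk$ and $\log|\mathcal F|$ on the log-cardinalities, and in its second term use the other two bounds:

$$M_{ij}\le C\big(\sqrt{dk}+\sqrt{\log|\mathcal F|}\big)+C\theta^{-2}\Lambda\,(kR+q/R).$$

Here $kR+q/R\le2q\gamma^{-1/4}$.

Finally, $\theta^{-2}\Lambda\gamma^{-1/4}\le\Lambda d^{\varepsilon/50-\varepsilon/12}\le C_\varepsilon d^{-\varepsilon/20}$, which settles all three cases. □

**Lemma 4.** *Put $\eta=\sqrt{dk}/q+d^{-\varepsilon/20}$. With suprema over $D\in\mathcal D_s$,*

$$\mathbb E\sup\|GDG^\intercal-\operatorname{tr}(D)I\|_{\rm F}^2\le C_\varepsilon q^2,\tag{A.3}$$

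$$\mathbb E\sup\big|\,\|GDH^\intercal\|_{\rm F}^2-q^2\|D\|_{\rm F}^2\,\big|\le C_\varepsilon q^2\eta .\tag{A.4}$$

*Proof.* Apply Lemma 3 to a $1/2$-net $\mathcal F$ of the Frobenius unit sphere. Then $\log|\mathcal F|\le q^2\log5$ and $\omega(\mathcal F)\le q$, so

$$\mathbb E\sup\|GDH^\intercal\|_{\rm F}\le C_\varepsilon q .\tag{A.5}$$

The matrix $GDG^\intercal-\operatorname{tr}(D)I$ is the conditional mean, given $G$, of

$$GDG^\intercal-HDH^\intercal=G_+DG_-^\intercal+G_-DG_+^\intercal .$$

Here $G_\pm=(G\pm H)/\sqrt2$ are independent standard Gaussian matrices. Jensen's inequality, (A.5) and (F3) give (A.3).

For (A.4), put $W_1=G^\intercal G-qI$ and $W_2=H^\intercal H-qI$. Then

$$\|GDH^\intercal\|_{\rm F}^2-q^2\|D\|_{\rm F}^2=q\langle D^2,W_1+W_2\rangle+\operatorname{tr}(DW_1DW_2).$$

Expanding over the columns of $D$ bounds $|\langle D^2,W_i\rangle|$ by the largest norm of an $s\times s$ principal submatrix of $W_i$. By (F1) and a union bound, this has mean at most $C\sqrt{qk}\le C\sqrt{dk}$.

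For the last term, apply the same Jensen and rotation argument to $W_1$ and then to $W_2$. With independent copies $G',H'$, it gives

$$\mathbb E\sup|\operatorname{tr}(DW_1DW_2)|\le4\,\mathbb E\sup_{D,D'\in\mathcal D_s}|\langle G'D'H'^\intercal,GDH^\intercal\rangle| .$$

By (A.5), restricting $D'$ to $\mathcal N$ costs at most $C_\varepsilon$.

Condition on $G',H'$. Put $T=\sup\|G'DH'^\intercal\|_{\rm F}$ and

$$\mathcal F=\{G'D'H'^\intercal/T:\ D'\in\mathcal N\}.$$

Then $\log|\mathcal F|\le Cdk$. For fixed $B$, we have $\langle G'D'H'^\intercal,GBH^\intercal\rangle=\langle D',U\rangle$, where $U=G'^\intercal GBH^\intercal H'$. Given $H$, the entry $U_{ab}$ is centered Gaussian with variance $\|G'_a\|^2\|BH^\intercal H'_b\|^2$, where subscripts denote columns. By (A.1),

$$T\omega(\mathcal F)\le C\sqrt{dk}\,\max_a\|G'_a\|\,\max_b\|H'_b\| .$$

The right side has mean at most $Cq\sqrt{dk}$, and $\mathbb ET\le C_\varepsilon q$ by (A.5). Apply Lemma 3 conditionally, multiply by $T$ and take expectations. This yields (A.4). □

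*Proof of Theorem 1. Step 1: a small orthonormal frame.* Fix $N\ge64$ and put $q=\lfloor p/N\rfloor$. If the constant in the theorem is large in terms of $N$, then $q^2\ge dk$. In Steps 1 and 2, suprema are over those $D\in\mathcal D_s$ with $\operatorname{tr}D=0$.

Stack $G$ and $H$ into a $2q\times d$ matrix $\mathcal G$. Write $\mathcal G=SU^\intercal$, where $S=(\mathcal G\mathcal G^\intercal)^{1/2}$. Then $U=(U_1,U_2)$ is a uniform orthonormal frame, independent of $S$. By (F1), the event

$$\|S/\sqrt d-I\|\le4\sqrt{q/d}\le4/\sqrt N$$

has probability at least $1/2$. On this event,

$$\|d\,U^\intercal DU-\mathcal GD\mathcal G^\intercal\|_{\rm F}\le CN^{-1/2}\|\mathcal GD\mathcal G^\intercal\|_{\rm F}.$$

Conditioning on the event leaves the law of $U$ unchanged, and it at most doubles the mean of a non-negative variable. So (A.3), applied to $\mathcal G$, and (A.4) give

$$\mathbb E\sup\|U_1^\intercal DU_1\|_{\rm F}^2\le C_\varepsilon\frac{q^2}{d^2},\qquad \mathbb E\sup\Big|\frac{d^2}{q^2}\|U_1^\intercal DU_2\|_{\rm F}^2-\|D\|_{\rm F}^2\Big|\le C_\varepsilon(\eta+N^{-1/2}).\tag{A.6}$$

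*Step 2: averaging.* Write $P=VV^\intercal$, where $V$ is a uniform frame with columns $v_1,\dots,v_p$. Average over pairs of disjoint subsets $A,B\subset\{1,\dots,p\}$ of size $q$. Then

$$\sum_{a\ne b}(v_a^\intercal Dv_b)^2=\frac{p(p-1)}{q^2}\operatorname{avg}\|V_A^\intercal DV_B\|_{\rm F}^2,\qquad \sum_a(v_a^\intercal Dv_a)^2\le\frac pq\operatorname{avg}\|V_A^\intercal DV_A\|_{\rm F}^2 .$$

Each pair $(V_A,V_B)$ has the law of $(U_1,U_2)$. By (A.6),

$$\mathbb E\sup\big|\alpha^{-2}\|PDP\|_{\rm F}^2-\|D\|_{\rm F}^2\big|\le C_\varepsilon\Big(N^{-1/2}+\frac{N\sqrt{dk}}p+d^{-\varepsilon/20}\Big).\tag{A.7}$$

*Step 3: the trace.* Write a general $D\in\mathcal D_s$ as $D_0+aI$ with $\operatorname{tr}D_0=0$. Then $D_0\in\mathcal D_{s+1}$ and $\|D\|_{\rm F}^2=\|D_0\|_{\rm F}^2+a^2d$. Put $z=\operatorname{tr}(PD_0)$. By (1),

$$\|\mathcal A_PD\|_{\rm F}^2-\|D\|_{\rm F}^2=\big(\alpha^{-2}\|PD_0P\|_{\rm F}^2-\|D_0\|_{\rm F}^2\big)-\frac{(1-\alpha)z^2}{\alpha^2p}+\frac{2az}\alpha .$$

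By (F4) and polarization, $\|P-\alpha I\|_{\rm MAX}\le C\alpha\sqrt{\log d/p}$ with probability at least $3/4$. On that event,

$$|z|=|\langle P-\alpha I,D_0\rangle|\le C\alpha\sqrt{dk/p}.$$

Since $|a|\le d^{-1/2}$, the last two terms are at most $C\sqrt{dk}/p$ in modulus. The first term is controlled by (A.7), applied with $s+1$ and $\varepsilon/2$.

Choose $N$ large, and then the constant in the theorem large. Markov's inequality gives $\mathbb P(\delta_s(P)\le\delta/2)>1/2$. By Lemma 1, the map $O\mapsto\delta_s(OPO^\intercal)$ is $10/\alpha$-Lipschitz on $SO(d)$. So (F4) bounds $\mathbb P(\delta_s(P)>\delta)$ by $2\exp(-c\delta^2d\alpha^2)$, and $d\alpha^2=p^2/d$. □

*Proof of Proposition 1.* Let $D$ be $s$-sparse. The hypothesis, applied to its columns, gives $\|(I-P)D\|_{\rm F}^2\le\mu\|D\|_{\rm F}^2$. Hence

$$(1-2\mu)\|D\|_{\rm F}^2\le\|PDP\|_{\rm F}^2\le\|D\|_{\rm F}^2 .$$

Averaging the hypothesis over coordinate vectors gives $\alpha\ge1-\mu$. By (1), $\|PDP\|_{\rm F}\le\|\mathcal A_PD\|_{\rm F}\le\alpha^{-1}\|PDP\|_{\rm F}$. The claim follows. □

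### Appendix A.2 Proof of Theorem 2

**Lemma 5.** *Let $L\succeq0$ have rank $r$ and kernel projector $P$, and put $\ell=\lambda_r(L)$. Let $\Delta$ be symmetric with $\|\Delta\|\le\ell/4$. Let $P'$ be the spectral projector of $L+\Delta$ for its $p$ smallest eigenvalues. Then, with $|\cdot|$ denoting either the operator or the Frobenius norm,*

$$|LP'|\le2|\Delta|,\qquad |P'-P|\le4|\Delta|/\ell,\qquad \|P'LP'\|_{\rm F}\le4\|\Delta\|\|\Delta\|_{\rm F}/\ell .$$

*Moreover, $(I-P')(L+\Delta)$ is positive semidefinite and is a best rank-$r$ approximation of $L+\Delta$. The remainder satisfies*

$$\|P'(L+\Delta)P'-P\Delta P\|_{\rm F}\le12\|\Delta\|\|\Delta\|_{\rm F}/\ell .\tag{A.8}$$

*Proof.* By Weyl's inequality, the $r$ largest eigenvalues of $L+\Delta$ are at least $3\ell/4$, and the others are at most $\ell/4$ in modulus. This gives the claim about the best approximation.

The Weyl and Hoffman–Wielandt inequalities give $|(L+\Delta)P'|\le|\Delta|$, so $|LP'|\le2|\Delta|$. With $L^+$ the pseudo-inverse,

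$$(I-P)P'=L^+LP',\qquad P'LP'=(LP')^\intercal L^+(LP').$$

Also $P'-P=(I-P)P'-P(I-P')$. The two terms have the same singular values, because $P$ and $P'$ have equal rank. This proves the first three inequalities, and (A.8) follows from them. □

*Proof of Theorem 2.* The matrix $D=\Gamma-\Gamma'$ is $2m$-sparse, and $\|D\|\le K\le\alpha\lambda_r(L)/30$. We have $\Sigma-\Sigma'=(L+D)-L'$ and $\|PDP\|_{\rm F}\ge\alpha\|\mathcal A_PD\|_{\rm F}\ge0.9\alpha\|D\|_{\rm F}$. By Lemma 5,

$$\|\Sigma-\Sigma'\|_{\rm F}\ge\|PDP\|_{\rm F}-\frac{12\|D\|\|D\|_{\rm F}}{\lambda_r(L)}\ge(0.9-0.4)\,\alpha\|D\|_{\rm F}.\qquad\square$$

### Appendix A.3 Proof of Theorem 3

**Lemma 6.** *Let $2\le m\le d^{1-\varepsilon}$, with $d$ large in terms of $\varepsilon$, and let $P$ be any projector of rank $p$. There are $(m-1)$-sparse matrices $D_1,\dots,D_M$ with zero diagonal such that $\log M\ge c_\varepsilon dm\log d$ and, for $i\ne j$,*

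$$\|D_i\|_{\rm F}\le\sqrt{dm},\qquad \|D_i-D_j\|_{\rm F}\ge\tfrac12\sqrt{dm},$$

$$\|PD_iP\|_{\rm F}\le4\alpha\sqrt{dm},\qquad \|D_i\|\le8\sqrt{m\log d}.$$

*Proof.* Choose $m$ disjoint groups of $b=\lfloor d/m\rfloor$ indices. Join each pair of groups by an independent uniform perfect matching, and give the edges independent random signs. Let $D$ be the signed adjacency matrix. It has $\ell=bm(m-1)/2$ edges, and $dm/4\le2\ell\le dm$.

By independence of the signs,

$$\mathbb E\|PDP\|_{\rm F}^2\le\frac1b\sum_{i<j}4P_{ii}P_{jj}\le\frac{2p^2}b\le4\alpha^2dm .$$

By (F5), $\mathbb E\|D\|\le\sqrt{2m\log2d}$. So the last two bounds of the lemma hold together with probability at least $1/2$. Call such realizations good.

Any $j$ prescribed edges are all present with probability at most $(e/b)^j$. Hence $D$ shares at least $\ell/2$ edges with a fixed realization with probability at most $2^\ell(e/b)^{\ell/2}$. Take a maximal family of good realizations in which any two share fewer than $\ell/2$ edges. By maximality it has at least $\frac12(b/(4e))^{\ell/2}$ members. Their pairwise squared distances are at least $2\ell$. Finally, $b\ge d^\varepsilon/2$. □

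*Proof of Theorem 3.* Apply Lemma 6 to the kernel projector $P$ of $L$. The $M$ matrices $PD_iP$ lie in a ball of radius $4\alpha\sqrt{dm}$ in a space of dimension at most $p^2$. Comparing volumes, two of them, say the first two, are within $16\alpha\sqrt{dm}\,M^{-1/p^2}$ of each other. So $D=D_1-D_2$ satisfies

$$\|PDP\|_{\rm F}\le32\alpha M^{-1/p^2}\|D\|_{\rm F}.$$

For small $a>0$, put $\Gamma=\frac K2I+aD_1$ and $\Gamma'=\frac K2I+aD_2$. Let $L'$ be the best rank-$r$ approximation of $L+aD$. By (A.8),

$$\|\Sigma-\Sigma'\|_{\rm F}\le a\|PDP\|_{\rm F}+O(a^2),$$

while $\|\Gamma-\Gamma'\|_{\rm F}=a\|D\|_{\rm F}$. Take $a$ small enough. □

### Appendix A.4 Proof of Theorem 4

**Lemma 7.** *If $M$ is symmetric and $\Gamma$ is $m$-sparse, then $\|\mathcal T(M)-\Gamma\|_{\rm F}\le2\|M-\Gamma\|_{(4m)}$.*

*Proof.* Let $A$ be the set of kept positions and $S$ the support of $\Gamma$. With subscripts denoting restriction,

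$$\mathcal T(M)-\Gamma=(M-\Gamma)_{A\cup S}-M_{S\setminus A}.$$

The first term has Frobenius norm at most $\|M-\Gamma\|_{(4m)}$.

Let $w_a$ be the squared norm of row $a$ of $(M-\Gamma)_A$. If $(a,b)\in S\setminus A$, then row $a$ or row $b$ has $3m$ kept entries of modulus at least $|M_{ab}|$. At least $2m$ of them lie outside $S$. Thus $M_{ab}^2\le(w_a+w_b)/(2m)$. Summing gives

$$\|M_{S\setminus A}\|_{\rm F}^2\le\sum_aw_a\le\|M-\Gamma\|_{(4m)}^2 .\qquad\square$$

Dividing $Y$ by $\sqrt K$, we may assume that $K=1$. Below, $c$ and $C$ depend on $\kappa$ but not on $C_0$, which we take large. Put $\nu=\sqrt{d/n}\le C_0^{-1/2}$ and $r_*=r\wedge p$. Then

$$\sqrt d\,\rho_n=\alpha^{-1}\big(\nu\sqrt{m\log d}+\sqrt{r_*}\,\nu^2\big).$$

By Assumption 3, $\mathcal A_P$ is injective on diagonal matrices, so $p^2\ge d$. Therefore

$$\lambda\ge C_0\alpha^{-1}\sqrt d\ge C_0\alpha^{-2}.\tag{A.9}$$

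Applying Assumption 3 to matrices with a single non-zero diagonal entry gives $P_{aa}\le2\alpha$ for every $a$.

Let $\mathcal X,\mathcal Z$ be the matrices of increments of $X,Z$. Put

$$\widehat{\mathrm E}=\mathcal X\mathcal X^\intercal,\qquad \Xi=\mathcal Z\mathcal X^\intercal\widehat{\mathrm E}^{-1},\qquad \widetilde\beta=\beta+\Xi,\qquad \widetilde L=\widetilde\beta\,\widehat{\mathrm E}\,\widetilde\beta^\intercal .$$

The regression identity used by Aït-Sahalia and Xiu (2015) in the proof of their Theorem 2 gives

$$\widehat\Sigma=\widetilde L+\Gamma+N,\qquad \Gamma+N=\mathcal Z\mathcal Z^\intercal-\Xi\widehat{\mathrm E}\Xi^\intercal\succeq0 .$$

Let $\widetilde P$ project onto the kernel of $\widetilde L$.

**Lemma 8.** *With probability at least $1-C/d$, we have $\widehat{\mathrm E}\succeq\kappa I/2$, $\lambda_r(\widetilde L)\ge c\lambda$, and*

$$\|\widehat{\mathrm E}-\mathrm E\|+\|\Xi\|+\|N\|\le C\nu,\qquad \|\widetilde P-P\|\le C\nu/\sqrt\lambda,$$

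$$\|\widetilde P-P\|_{\rm F}\le C\nu\sqrt{r_*/\lambda},\qquad \|\mathcal A_P^2N\|_{(4m)}\le C\sqrt d\,\rho_n .$$

*Proof.* Let $U$ be the martingale part of $(X,Z)$, and let $\mathcal U$ be its matrix of increments. Its spot covariance is at most $I$. For a fixed unit vector $v$, the increments of $v^\intercal U$ are conditionally sub-Gaussian with variance proxy $1/n$. Their squares, less the increments of $[v^\intercal U]$, are martingale differences with conditional sub-exponential norm at most $C/n$. Bernstein's inequality gives, for $u\le n$,

$$\mathbb P\Big(|v^\intercal(\mathcal U\mathcal U^\intercal-[U]_1)v|>C\sqrt{u/n}\Big)\le2e^{-u}.\tag{A.10}$$

Take $u=6d$ and a $1/4$-net of the sphere. This gives $\|\mathcal U\mathcal U^\intercal-[U]_1\|\le C\nu$, as in Koike (2023, Theorem 2.1). The matrix of drift increments has Frobenius norm at most $\sqrt2\nu$. Hence $\widehat{\mathrm E}-\mathrm E$, $\mathcal Z\mathcal X^\intercal$ and $\mathcal Z\mathcal Z^\intercal-\Gamma$ all have norm at most $C\nu$. The claims about $\widehat{\mathrm E}$, $\Xi$, $N$ and $\lambda_r(\widetilde L)$ follow.

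Since $\widetilde P\beta=-\widetilde P\Xi$, the matrix $\widetilde P(I-P)$ has norm at most $C\nu/\sqrt\lambda$. Its rank is at most $r_*$. This gives both bounds on $\widetilde P-P$.

For the last claim, write $N=N_1+N_2$. Here $N_1$ is the realized covariance of the martingale part of $Z$, less $\Gamma$. The matrix $N_2$ consists of drift terms, with Frobenius norm at most $C\nu$, and of $-\Xi\widehat{\mathrm E}\Xi^\intercal$. For $T\in\mathcal D_{4m}$, Assumption 3 therefore gives

$$|\langle\mathcal A_PN_2,\mathcal A_PT\rangle|\le2\alpha^{-1}\|PN_2P\|_{\rm F}\le C\alpha^{-1}(\nu+\sqrt{r_*}\,\nu^2).$$

Next apply (A.10), with $u=4\log d$, to the sums and differences of pairs of columns of $P$. These have squared norm at most $8\alpha$. So, outside an event of probability $C/d$,

$$\|PN_1P\|_{\rm MAX}\le C\alpha\sqrt{\log d/n},\qquad |\operatorname{tr}(PN_1)|\le Cp\sqrt{\log d/n}.$$

By (1), $\|\mathcal A_PT\|_{\rm F}^2\ge\operatorname{tr}(PT)^2/(\alpha p)$, and hence $|\operatorname{tr}(PT)|\le2\alpha\sqrt d$. The absolute values of the entries of $T$ sum to at most $2\sqrt{dm}$. Substituting in (1) gives

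$$|\langle\mathcal A_P^2N_1,T\rangle|\le C\alpha^{-1}\sqrt{dm\log d/n}.\qquad\square$$

*Proof of Theorem 4.* We work on the event of Lemma 8.

*Step 1: the number of factors.* We have $\lambda_{r+1}(\widehat\Sigma)\le\|\Gamma+N\|<2$ and $\lambda_r(\widehat\Sigma)\ge c\lambda>\sqrt d$. So $\widehat r=r$.

*Step 2: contraction.* Put $D_j=\Gamma-\Gamma_j$, which is $4m$-sparse, and $x_j=\|D_j\|_{\rm F}$. Suppose that $x_j\le\sqrt d$, as is the case for $j=0$. Then

$$\widehat\Sigma-\Gamma_j=\widetilde L+\Delta,\qquad \Delta=D_j+N,$$

with $\|\Delta\|\le x_j+C\nu$ and $\|\Delta\|_{\rm F}\le x_j+C\sqrt d\,\nu\le2\sqrt d$. Lemma 5 applies to $\widetilde L$ and $\Delta$. Together with Lemma 8 and (A.9), it gives

$$\|P_j-P\|\le\frac{C\alpha}{\sqrt{C_0}},\qquad \|P_j-P\|_{\rm F}\le C\,\frac{x_j+\sqrt d\,\nu}\lambda+C\nu\sqrt{\frac{r_*}\lambda}.$$

By Lemma 1, $\delta_{8m}(P_j)\le1/25$.

The argument of $\mathcal T$ in (3) differs from $\Gamma$ by

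$$(\mathcal A_{P_j}^2-I)D_j+\mathcal A_{P_j}^2\widetilde L+(\mathcal A_{P_j}^2-\mathcal A_P^2)N+\mathcal A_P^2N .$$

We bound the four terms in the norm $\|\cdot\|_{(4m)}$. By polarization, the first is at most $3\delta_{8m}(P_j)x_j\le3x_j/25$.

By Lemma 5 and (A.9), the second is at most

$$2\alpha^{-1}\|P_j\widetilde LP_j\|_{\rm F}\le C\alpha^{-1}(x_j+\nu)\sqrt d/\lambda\le C(x_j+\nu)/C_0 .$$

By Lemma 1 and (A.9), the third is at most

$$C\alpha^{-2}\nu\|P_j-P\|_{\rm F}\le Cx_j/C_0+C\alpha^{-1}\sqrt{r_*}\,\nu^2 .$$

The fourth is bounded in Lemma 8. For large $C_0$, Lemma 7 now gives

$$x_{j+1}\le x_j/2+C\sqrt d\,\rho_n .$$

Since $\rho_n\le1/C_0$, we again have $x_{j+1}\le\sqrt d$. By induction, $x_j\le2^{-j}\sqrt d+2C\sqrt d\,\rho_n$ for all $j$. At the stopping index, $2^{-j}\le1/n\le\rho_n$. This proves the bound on $\widehat\Gamma$.

*Step 3: the precision matrix.* We first record a general bound. Let $M=L'+\Gamma'$, where $L'\succeq0$ has rank $r$, $\lambda_r(L')\ge c\lambda$ and $\kappa I\preceq\Gamma'\preceq I$. Let $Q'$ project onto the range of $L'$. Since $M^{-1}L'=I-M^{-1}\Gamma'$ has norm at most $C$,

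$$\|M^{-1}\|\le C,\qquad \|M^{-1}L'^{1/2}\|\le C/\sqrt\lambda,\qquad \|M^{-1}Q'\|\le C/\lambda .\tag{A.11}$$

These bounds apply to $\Sigma$, to $\Sigma_*=\widetilde L+\Gamma$, and to $\widetilde\Sigma$.

Each of the three terms in

$$\widetilde L-L=\Xi\widehat{\mathrm E}\widetilde\beta^\intercal+\beta(\widehat{\mathrm E}-\mathrm E)\widetilde\beta^\intercal+\beta\mathrm E\,\Xi^\intercal$$

has rank at most $r$. By (A.11), $\|\Sigma^{-1}\beta\|$ and $\|\Sigma_*^{-1}\widetilde\beta\|$ are at most $C/\sqrt\lambda$. Therefore

$$\|\Sigma^{-1}-\Sigma_*^{-1}\|_{\rm F}=\|\Sigma^{-1}(\widetilde L-L)\Sigma_*^{-1}\|_{\rm F}\le C\nu\sqrt{r/\lambda}.$$

At the stopping index $j$,

$$\widehat L-\widetilde L=(I-P_j)\Delta-P_j\widetilde L(I-\widetilde P).$$

Lemma 5 gives $\|P_j\widetilde L\|_{\rm F}\le2\|\Delta\|_{\rm F}$. Clipping is the Frobenius projection onto a convex set containing $\Gamma$, so $\|\widehat\Gamma^{\,c}-\Gamma\|_{\rm F}\le x_j$. By (A.11) and (A.9),

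$$\|\Sigma_*^{-1}-\widetilde\Sigma^{-1}\|_{\rm F}=\|\widetilde\Sigma^{-1}(\widetilde\Sigma-\Sigma_*)\Sigma_*^{-1}\|_{\rm F}\le Cx_j+C\|\Delta\|_{\rm F}/\lambda\le C(x_j+\nu).$$

Add the two bounds and divide by $\sqrt d$. □

### Appendix A.5 Proof of Theorem 5

*Proof of Theorem 5.* Apply Lemma 6 to $P_0$. Put

$$a=c_1\alpha^{-1}\sqrt{\log d/n},\qquad c_1\le1/32 .$$

The condition on $n$ gives $\|aD_i\|\le1/4$. Let $L_0=2\lambda(I-P_0)$ and $\Sigma_0=L_0+I/2$. For $i\ge1$, let $L_i$ be the best rank-$r$ approximation of $L_0-aD_i$, and put

$$\Gamma_i=I/2+aD_i,\qquad \Sigma_i=L_i+\Gamma_i .$$

By Weyl's inequality, $\lambda_r(L_i)\ge\lambda$. By Lemma 5, the kernel projector of $L_i$ is within $1/\lambda$ of $P_0$. So any factorization $L_i=\beta_i\beta_i^\intercal$ gives a model in $\Theta(P_0,\lambda)$.

The change in the loadings absorbs most of the change in $\Gamma$. Indeed, (A.8) and $\lambda\ge1/\alpha$ give

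$$\|\Sigma_i-\Sigma_0\|_{\rm F}\le a\|P_0D_iP_0\|_{\rm F}+\frac{3a}{2\lambda}\|D_i\|_{\rm F}\le6a\alpha\sqrt{dm}.$$

In model $i$ the returns are independent $N(0,\Sigma_i/n)$ vectors. The Kullback–Leibler divergence of the sample from that of model 0 is at most the symmetrized divergence, which is

$$\frac n2\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_i-\Sigma_0)\Sigma_i^{-1}(\Sigma_i-\Sigma_0)\big)\le4n\|\Sigma_i-\Sigma_0\|_{\rm F}^2\le144c_1^2\,dm\log d .$$

For small $c_1$, this is at most $\frac14\log M$. By Fano's inequality, every rule for selecting $i$ errs with probability at least $1/2$ under some $i$. The matrices $\Gamma_i$ are $\frac a2\sqrt{dm}$-separated in Frobenius norm. So every estimator has error at least $\frac a4\sqrt{dm}$ with probability at least $1/2$ in one of the models. □

*Proof of Corollary 1.* Apply Theorem 1 with $s=8m$, $\varepsilon/2$ and $\delta=1/100$. If $\delta_{8m}(P_0)\le1/100$, then Lemma 1 gives

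$$\delta_{8m}(P)\le\frac1{100}+\frac5{\alpha\lambda}\le\frac1{50}$$

throughout $\Theta(P_0,\lambda)$. The condition on $n$ implies $\rho_n\le2\alpha^{-1}\sqrt{m\log d/n}\le1/C_0$. Theorem 4 gives the upper bound, and Theorem 5 gives the lower bound. □
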